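\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Lem}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}
\title{On Testing Normality of Autoregression with Outliers:
the Optimal Power under Local Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}

A stationary AR($p$) sequence with unknown parameters is observed with gross
errors of unknown intensity and distribution. Normality of the innovations is
tested against the mixtures $(1-\rho n^{-1/2})\Phi(x/\theta)+\rho n^{-1/2}H(x)$.
For a nonzero vector of autoregression coefficients we show that the best
limiting power which a test of asymptotic level $\alpha$ can guarantee is
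$$\Phi\big(\rho\sqrt J-\Phi^{-1}(1-\alpha)\big),\qquad
J=\sum_{k\ge3}\kappa_kh_k^2\in[0,\infty].$$
Here $h_k$ are the Hermite moments of $H$, and $\kappa_k$ are explicit rational
functions of the autoregression coefficients. The bound holds already for
outliers of intensity $O(n^{-1/2})$. It is attained however slowly the intensity
tends to zero, uniformly in the distribution of outliers. We construct
chi-square type tests whose noncentrality parameters are free of the outliers
and increase to $\rho^2J$, a value that cannot be exceeded. Only a logarithmic
moment of $H$ is required. There is also a single test with limiting power one
against every such $H$ that lacks some exponential moment.

{\bf Key words:} autoregression, outliers, normality, local alternatives,
chi-square test, empirical characteristic function, power envelope.

{\bf 2010 Mathematics Subject Classification:} Primary 62G10; secondary 62M10,
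62G20, 62G35.

\section{Introduction}

Let $\{v_t\}$ be the stationary solution of the equation
\begin{equation}\label{ar}
v_t=\beta_1v_{t-1}+\dots+\beta_pv_{t-p}+\nu+\e_t,\quad t\in\mathbb Z.
\end{equation}
The innovations $\e_t$ are independent and identically distributed (i.i.d.)
with distribution function (d.f.) $G$. The vector
$\bm\beta=(\beta_1,\dots,\beta_p)^T$ lies in the set $\mathcal B$ on which all
characteristic roots are inside the unit circle. None of $G,\bm\beta,\nu$ is
known. The observations are
\begin{equation}\label{obs}
y_t=v_t+w_t,\quad w_t=z_t\xi_t,\quad t=1-p,\dots,n.
\end{equation}
Here $z_t$ are i.i.d.\ Bernoulli variables with mean $\gamma_n$, the outliers
$\xi_t$ are i.i.d.\ with an unknown law $\Pi$, and the sequences
$\{v_t\},\{z_t\},\{\xi_t\}$ are independent; cf.\ \cite{MY}. The case
$\gamma_n=\min(1,\gamma n^{-1/2})$ with unknown $\gamma\ge0$ will be called the
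\emph{local scheme}.

Write $\Phi$ and $\varphi$ for the standard normal d.f.\ and density. The
hypothesis and its local alternatives are
\begin{gather*}
\bm H_\Phi\colon\ G(x)\in\{\Phi(x/\theta),\ \theta>0\},\\
\bm H_{1n}(\rho)\colon\ G(x)=(1-\rho_n)\Phi(x/\theta)+\rho_nH(x),\qquad
\rho_n=\min(1,\rho n^{-1/2}),\quad\rho\ge0.
\end{gather*}

Pearson type tests in the local scheme were studied for $\nu=0$ in
\cite{BP,B20}. For unknown $\nu$, Boldin introduced a symmetrized Pearson
statistic \cite{Bnull} and found its limit under $\bm H_{1n}(\rho)$ in
\cite[Theorem 2.2]{Bmain}; see also the later papers \cite{B21,B23}. That
theorem assumes that $H$ is symmetric and has a finite variance and a bounded
second derivative. The limit is a noncentral chi-square law with noncentrality
of the form
\begin{equation}\label{bold}
|\rho\,\bm a(H)+\gamma\,\bm b(\Pi)|^2
\end{equation}
for certain bounded vectors $\bm a(H),\bm b(\Pi)$. The test is thus robust as
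$\gamma\to0$. However, if $\bm b(\Pi)\neq0$, its limiting level tends to one as
$\gamma$ grows. Its limiting power is less than one for every $H$, and the
theorem does not say how much power is possible in this problem.

Our aim is to replace \eqref{bold} by the best possible expression. Using a
different statistic, we obtain a chi-square limit without the three assumptions
on $H$, uniformly in $\Pi$, and for any $\gamma_n\to0$. Its noncentrality does
not involve the outliers and approaches an explicit quantity $\rho^2J$. We then
prove that $J$ determines the optimal power among \emph{all} tests that keep
their level. The chi-square test also remains valid for any fixed proportion of
outliers, including $\gamma_n\equiv1$, but we claim no optimality in that case.

Our statistic is a functional of the empirical characteristic function (e.c.f.)
of $2p+1$ consecutive observations. E.c.f.\ tests of Gaussianity of a time
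series were developed in \cite{Epps,MC}. The separation of a dependent signal
from independent noise through the joint characteristic function is known from
deconvolution, see \cite{Kot,GLL}. The power bound follows the general pattern
of limit experiments and efficient scores \cite{CHS,vdV}. The work here is to
find the limit experiment in the presence of additive outliers, to compute the
efficient information, and to reach it by statistics that tolerate every $\Pi$.

Section 2 contains the definitions and results, of which Theorems \ref{T2} and
\ref{T3} are the main ones. The proofs are in Section 3.

\section{Main results}

\subsection{Stochastic expansion of the e.c.f.}

The following is our only assumption on $H$, and it is in force throughout.

\medskip
{\bf Condition (L).} $\int\log(1+|x|)\,dH(x)<\infty$.
\medskip

It is the usual condition for the existence of the stationary solution
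$v_t=\mu+\sum_j\pi_j\e_{t-j}$. Here $\mu=\nu/(1-\sum\beta_j)$, the $\pi_j$
decrease geometrically, and $\pi_j=0$ for $j<0$.

Let $Q_n=(1-\gamma_n)\delta_0+\gamma_n\Pi$ be the law of $w_t$, and $\tilde
Q_n$ its characteristic function. We allow all parameters except $H$ to depend
on $n$. A sequence of models is called \emph{convergent} if
$(\bm\beta,\theta,\rho)$ converges in $\mathcal B\times(0,\infty)\times
[0,\infty)$ and either $Q_n\equiv Q$ or $\gamma_n\to0$. In the latter case we
put $Q=\delta_0$.

Fix a sequence $\bar\gamma_n\to0$ with $n^{1/2}\bar\gamma_n\to\infty$; it may
decrease arbitrarily slowly. The word \emph{uniformly}, if not qualified, means
uniformly in $\nu$, $\Pi$, $\gamma_n\le\bar\gamma_n$ and in
$(\bm\beta,\theta,\rho)$ from any compact set.

Put $N=2p+1$ and, for $s\in\mathbb R^N$,
$$e_t(s)=\exp\Big\{i\sum_{j=1}^Ns_jy_{t+j}\Big\},\qquad
\hat\psi_n(s)=\frac1{n-N+1}\sum_{t=0}^{n-N}e_t(s).$$
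Define $Ls\in\ell^1(\mathbb Z)$ by $(Ls)_t=\theta\sum_js_j\pi_{j-t}$, so that
$\sum_js_j(v_j-\mu)=\sum_t(Ls)_t\e_t/\theta$. Under $\bm H_\Phi$ the mean of
$e_t(s)$ is
\begin{equation}\label{cf}
\psi_n(s)=\exp\Big\{i\mu\sum_js_j-\tfrac12|Ls|^2\Big\}\prod_j\tilde Q_n(s_j),
\end{equation}
where $|\cdot|$ is the Euclidean norm. Let
$$\eta(u)=e^{u^2/2}\int e^{iux/\theta}dH(x)-1,\qquad
\Delta(s)=\sum_t\eta((Ls)_t).$$
By Condition (L) the series converges locally uniformly, so $\Delta$ is
continuous in $(s,\bm\beta,\theta)$.

\begin{Th}\label{T1}
Let $\bm H_{1n}(\rho)$ hold along a convergent sequence of models. On a
suitable probability space there is a sample obeying $\bm H_\Phi$, with the same
$\bm\beta,\nu,\theta$ and the same outliers, whose e.c.f.\ $\hat\psi_n^0$
satisfies, for every $s$,
$$n^{1/2}[\hat\psi_n(s)-\hat\psi^0_n(s)]=\rho\,\psi_n(s)\Delta(s)+o_P(1).$$
\end{Th}

\subsection{Chi-square type test for $\bm H_\Phi$}

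Let $\mathcal S=\{s\in\mathbb Q^N:s_1\ne0\}$. For a finitely supported real
function $c$ on $\mathcal S$ write $c[g]=\sum_sc_sg(s)$. We call $c$ a
\emph{contrast} if $c[g]=0$ for all functions
\begin{equation}\label{null}
g(s)=\sum_{j=1}^Nf(s_j)+\sum_{l=1}^{N-1}t_l\sum_{j=1}^{N-l}s_js_{j+l},
\end{equation}
where $t_l$ are any numbers and $f$ is any function with $f(0)=0$. The contrasts
supported in a finite set $S\subset\mathcal S$ form a linear space, whose
dimension we denote by $d(S)$. This space is defined by equations with rational
coefficients, so we may fix in it a basis of integer-valued contrasts.

The variance $|Ls|^2$ has the form \eqref{null}. Hence, by \eqref{cf},
\begin{equation}\label{one}
\prod_s\psi_n(s)^{c_s}=1
\end{equation}
for every integer contrast on whose support $\psi_n\ne0$, whatever the
parameters and the outliers. A simple instance, with trailing zeros omitted, is
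$\psi_n(u,u)\psi_n(u,-u)=\psi_n(u)^3\psi_n(-u)$.

For complex $z$ put $z^\sharp=\operatorname{Re}z+\operatorname{Im}z$. Given $S$,
let $\hat S=\{s\in S:|\hat\psi_n(s)|>n^{-1/4}\}$. Let $\bm Z_n$ and $\hat{\bm
V}_t$ be the vectors with components
$$Z_n(c)=n^{1/2}\Big(\operatorname{Log}\prod_s\hat\psi_n(s)^{c_s}\Big)^\sharp,
\qquad \hat V_t(c)=c\big[(e_t/\hat\psi_n-1)^\sharp\big],$$
where $c$ runs over the basis for $\hat S$ and Log is the principal branch. Our
statistic is
\begin{equation}\label{stat}
\hat\chi^2_n(S)=\bm Z_n^T\hat{\bm\Sigma}_n^{-1}\bm Z_n,\qquad
\hat{\bm\Sigma}_n=n^{-1}\sum_{|t-t'|\le n^{1/4}}\hat{\bm V}_t\hat{\bm V}_{t'}^T.
\end{equation}
We reject $\bm H_\Phi$ when it exceeds the $(1-\alpha)$-quantile of the
chi-square law with $d(\hat S)$ degrees of freedom. If $d(\hat S)=0$ or
$\hat{\bm\Sigma}_n$ is not positive definite, we set the statistic to zero, and
this test and those constructed later accept. No estimators of
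$\bm\beta,\nu,\theta$ enter \eqref{stat}.

To describe the limit, let
$S_Q=\{s\in S:\tilde Q(s_j)\ne0\text{ for all }j\}$ and $D=\Delta^\sharp$. As
$c$ runs over the basis for $S_Q$, the numbers $c[D]$ form a vector $\bm D$, and
the variables $c[(e_t/\E e_t-1)^\sharp]$ form a vector $\bm V_t$. Put
$$\bm\Sigma=\sum_{t\in\mathbb Z}\E\bm V_0\bm V_t^T,\qquad
J_S(Q)=\bm D^T\bm\Sigma^{-1}\bm D,\qquad J_S=J_S(\delta_0),$$
where the expectations are taken under $\bm H_\Phi$ with $w_t\sim Q$. We shall
see that $\bm\Sigma$ is always nonsingular.

Next let $a_0=1$, $a_j=-\beta_j$ for $1\le j\le p$, and $a_j=0$ otherwise. Put
$r_l=\sum_ja_ja_{j+l}$ and
$$A_k=\sum_{j=0}^pa_j^k,\qquad C_k=\sum_{l=-p}^pr_l^k,\qquad
h_k=\frac1{\sqrt{k!}}\int\mathrm{He}_k(x/\theta)\,dH(x),$$
where $\mathrm{He}_k=(-1)^k\varphi^{(k)}/\varphi$ are the Hermite polynomials.
For $\bm\beta\ne0$ define
\begin{equation}\label{J}
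J=\sum_{k\ge3}\kappa_kh_k^2,\qquad \kappa_k=1-A_k^2/C_k,
\end{equation}
with $J=\infty$ if some moment of $H$ does not exist. By Lemma \ref{Lk} below,
$J<\infty$ if and only if $H$ has a square integrable density with respect to
the law $\bm N(0,\theta^2)$.

Fix finite sets $S_1\subset S_2\subset\dots$ with union $\mathcal S$ and
$d(S_1)\ge1$. Denote by $F_d(x,\lambda^2)$ the chi-square d.f.\ with $d$ degrees
of freedom and noncentrality $\lambda^2$.

\begin{Th}\label{T2}
Let $\bm H_{1n}(\rho)$ hold.

{\rm(a)} If $d(S)\ge1$, then uniformly
$$\sup_x\big|\Prob(\hat\chi_n^2(S)\le x)-F_{d(S)}(x,\rho^2J_S)\big|\to0,
\quad n\to\infty.$$

{\rm(b)} If $\bm\beta\ne0$, then $J_{S_m}\uparrow J$ as $m\to\infty$, whether
$J$ is finite or not.

{\rm(c)} Let $Q_n\equiv Q$ be any law and $d(S_Q)\ge1$. Then $\Prob(\hat
S=S_Q)\to1$, and the limiting d.f.\ of $\hat\chi^2_n(S)$ is
$F_{d(S_Q)}(x,\rho^2J_S(Q))$. If $\bm\beta\ne0$ and $J>0$, then $J_{S_m}(Q)>0$
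for all large $m$.
\end{Th}

Taking $\rho=0$, we see that in (a) and (c) the limiting level is exactly
$\alpha$.

\subsection{Optimal power under local alternatives}

Consider arbitrary tests $T_n=T_n(y_{1-p},\dots,y_n)\in[0,1]$ in the local
scheme, and let $W_n(\rho,\gamma,\Pi)=\E T_n$ under $\bm H_{1n}(\rho)$. The tests
may use the true $\bm\beta$, $\nu$ and $H$. We say that they \emph{keep the
level} $\alpha\in(0,1)$ if
$$\limsup_{n\to\infty}\ \sup_{\theta\in K,\,\gamma\le\Gamma,\,\Pi}
W_n(0,\gamma,\Pi)\le\alpha$$
for all finite $\Gamma$ and compact $K\subset(0,\infty)$. They are
\emph{asymptotically exact} if $W_n(0,\gamma,\Pi)\to\alpha$ uniformly over the
same sets. For $\rho>0$ put
$$W^*(\rho)=\Phi(\rho\sqrt J-z_\alpha),\qquad z_\alpha=\Phi^{-1}(1-\alpha).$$

\begin{Th}\label{T3}
Let $\bm\beta\ne0$ and $\rho>0$.

{\rm(a)} If $T_n$ keep the level $\alpha$, then
$\inf_{\gamma,\Pi}\limsup_nW_n(\rho,\gamma,\Pi)\le W^*(\rho)$.

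{\rm(b)} If $T_n$ are asymptotically exact, then
$\limsup_nW_n(\rho,\gamma,\Pi)\le W^*(\rho)$ for every $\gamma\ge0$ and every
$\Pi$.

{\rm(c)} For each $H$ there are tests, not depending on
$\bm\beta,\nu,\theta,\rho,\gamma_n,\Pi$, whose level tends to $\alpha$ uniformly
and whose power tends to $W^*(\rho)$. The latter holds for all
$\bm\beta\neq0$, $\theta>0$, $\rho>0$, uniformly in $\nu$, $\Pi$ and
$\gamma_n\le\bar\gamma_n$.
\end{Th}

Thus the tests in (c) are asymptotically maximin among all tests that keep the
level. Among asymptotically exact tests they are asymptotically most powerful at
every $(\rho,\gamma,\Pi)$. It also follows that Theorem \ref{T2}(b) cannot be
improved.

\begin{Cor}\label{C1}
Let $\bm\beta\ne0$, $\rho>0$. Suppose that under $\bm H_\Phi$ the d.f.\ of a
statistic tends to $F_d(x,0)$ uniformly in $\theta\in K$, $\gamma\le\Gamma$,
$\Pi$, for all $K,\Gamma$. If under $\bm H_{1n}(\rho)$ it tends to
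$F_d(x,\lambda^2)$ for some $\gamma,\Pi$, then $\lambda^2\le\rho^2J$.
\end{Cor}

When outliers are known to be absent, the efficient information is
$\sum_{k\ge3}h_k^2$. So $\kappa_k$ is the share of the $k$th Hermite component
that survives protection against them. For $p=1$,
$$\kappa_k=\frac{(1+\beta^2)^k-1-\beta^{2k}}{(1+\beta^2)^k+2(-\beta)^k}.$$
At $\beta=1/2$ this is about $0.55$ for skewness and $0.56$ for kurtosis. The
restriction $\bm\beta\ne0$ is unavoidable. At $\bm\beta=0$ all $\kappa_k$ vanish,
and the proof of Theorem \ref{T3}(a),(b) gives the bound $\alpha$ for every $H$
with a square integrable density with respect to $\bm N(0,\theta^2)$.

The tests in Theorem \ref{T3}(c) are directed at a given $H$. For heavy tails
this is not needed.

\begin{Th}\label{T4}
There is one sequence of tests, not depending on $H$ or on the unknown
parameters, whose level tends to $\alpha$ uniformly and which has the following
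property. If $\bm\beta\ne0$, $\rho>0$ and $\int e^{t|x|}dH(x)=\infty$ for some
$t$, then its power under $\bm H_{1n}(\rho)$ tends to one, uniformly in $\nu$,
$\Pi$ and $\gamma_n\le\bar\gamma_n$.
\end{Th}

This covers the logistic law and the Student laws with finite variance, against
which the test of \cite{Bmain} has limiting power below one. The tests of
Theorems \ref{T3}(c) and \ref{T4} use sets $S_{m_n}$, where $m_n\to\infty$ is
chosen by a diagonal argument. We give no explicit rate for $m_n$.

\section{Proofs}

A shift of the data multiplies $e_t,\hat\psi_n,\psi_n$ by the same factor of
modulus one and does not change $\bm Z_n,\hat{\bm\Sigma}_n$. We therefore take
$\mu=0$. Constants $C<\infty$ and $\tau\in(0,1)$ are common to all
$(\bm\beta,\theta,\rho)$ in a compact set and to all $Q_n$.

\subsection{Proof of Theorem \ref{T1}}

Write $\e_t=(1-I_t)\e_t^0+I_t\zeta_t$ with independent $\e^0_t\sim\bm
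N(0,\theta^2)$, $\zeta_t\sim H$ and Bernoulli variables $I_t$ of mean $\rho_n$.
Let $e_t^0$, $\hat\psi^0_n$ be built from $\{\e^0_t\}$ and $\{w_t\}$. Replacing
$\e_j^0$, $j<t-q$, by zero changes $e^0_t(s)$ by $O(\tau^q)$ in $L^2$ and makes
the sequence $(q+N)$-dependent. Consequently, for $k,l\ge0$,
\begin{equation}\label{cov}
\big|\mathrm{Cov}\big(e^0_0(s)e^0_k(s'),\ e^0_l(s'')e^0_{l+k}(s''')\big)\big|
\le C\min(1,\tau^{l-k}).
\end{equation}

Let $x=Ls$ and $u_{tj}=\exp\{ix_j(\zeta_{t+j}-\e^0_{t+j})/\theta\}-1$. Then
$e_t=e_t^0\prod_j(1+I_{t+j}u_{tj})$. Put $\ell(H)=1+\int\log(1+|x|)dH$. Since
$|x_j|\le C\tau^{|j|}$, we have $\sum_j\sup_n\E|u_{tj}|\le C\ell(H)$. In
particular,
\begin{equation}\label{L1}
\E|e_t-e_t^0|\le C\ell(H)n^{-1/2}.
\end{equation}
Numbers $z_j$ of modulus one satisfy
$|\prod z_j-1-\sum(z_j-1)|\le\sum_{j<l}|z_j-1||z_l-1|$. By independence of the
factors, with $n'=n-N+1$,
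$$n^{1/2}(\hat\psi_n-\hat\psi_n^0)
=\sum_j\frac{n^{1/2}}{n'}\sum_te_t^0I_{t+j}u_{tj}+O_P(n^{-1/2}).$$
The $j$th term has $L^1$ norm at most $\rho\E|u_{tj}|$, so it suffices to treat
each $j$ separately. Given $\{\e^0_t\},\{w_t\}$, the summands are independent in
$t$ with variances at most $4\rho_n$. Hence the $j$th term equals
$$\frac\rho{n'}\sum_te_t^0\big(e^{-ix_j\e^0_{t+j}/\theta}\,
\E e^{ix_j\zeta_1/\theta}-1\big)+o_P(1).$$
These summands have mean $\psi_n(s)\eta(x_j)$. Their covariances decrease
geometrically, by the same truncation as in \eqref{cov}. So the term is
$\rho\psi_n(s)\eta(x_j)+o_P(1)$. \qed

\subsection{Proof of Theorem \ref{T2}}

\begin{Lem}\label{Lclt}
Along a convergent sequence of models, $\Prob(\hat S=S_Q)\to1$, $\bm
Z_n\Rightarrow\bm N(\rho\bm D,\bm\Sigma)$, and
$\hat{\bm\Sigma}_n\to\bm\Sigma$ in probability. The matrix $\bm\Sigma$ is
positive definite.
\end{Lem}

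\begin{proof}
By \eqref{cov} and \eqref{L1}, $\hat\psi_n-\psi_n=O_P(n^{-1/2})$. On $S_Q$ the
values $|\psi_n|$ are bounded away from zero, and on $S\setminus S_Q$ they
vanish. This gives the first claim. By \eqref{one}, with probability tending to
one, all basis contrasts satisfy
\begin{equation}\label{lin}
Z_n(c)=n^{1/2}c\big[(\operatorname{Log}(\hat\psi_n/\psi_n))^\sharp\big].
\end{equation}
By Theorem \ref{T1} the right side is
$$n^{-1/2}\sum_tV_t^0(c)+\rho c[D]+o_P(1),\qquad
V^0_t(c)=c[(e^0_t/\psi_n-1)^\sharp].$$
Truncate $V_t^0$ at lag $q$ as above and center it. The central limit theorem
for bounded $(q+N)$-dependent arrays applies, and the autocovariances converge
because $Q_n\Rightarrow Q$. The truncation error has autocovariances
$O(\min(\tau^q,\tau^{|l|}))$, so its normalized sum has variance $O(q\tau^q)$.
Letting $q\to\infty$ gives the limit of $\bm Z_n$.

By \eqref{L1}, replacing $\hat{\bm V}_t$ by $\bm V^0_t$ changes
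$\hat{\bm\Sigma}_n$ by $O_P(n^{-1/4})$. The mean of the resulting matrix tends
to $\bm\Sigma$. By \eqref{cov}, its entries have standard deviations at most
$C\sum_{k\le n^{1/4}}\sqrt{(k+1)/n}\to0$.

It remains to prove that $\bm\Sigma>0$. Consider the limiting model under $\bm
H_\Phi$ and let $c\ne0$. Since $2z^\sharp=(1-i)z+(1+i)\bar z$, the variable
$V_t(c)$ is a constant plus a linear combination of the $e_t(s)$, with
coefficients $((1-i)c_s+(1+i)c_{-s})/(2\E e_t(s))$. These are not all zero. Among
the supports of the vectors $s$ with nonzero coefficients, choose one of
maximal cardinality and call it $\mathcal I$.

The spectral density of $\{v_t\}$ is bounded away from zero. So we may write
$v_t=v_t'+v_t''$, where $\{v'_t\}$ is stationary and $\{v''_t\}$ is an
independent nondegenerate Gaussian white noise. Given $\{v_t'\},\{w_t\}$, take
the orthogonal (Hoeffding) decomposition of $\sum_tV_t(c)$ in the variables
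$v_j''$. All supports start at the index 1 and $\mathcal I$ is maximal.
Therefore only $V_t(c)$ contributes to the component indexed by $\mathcal I+t$,
and this component is a nontrivial linear combination of the products
$$\prod_{j\in\mathcal I}\big(e^{is_jv''_{t+j}}-\E e^{is_jv''_{t+j}}\big),\qquad
\operatorname{supp}s=\mathcal I.$$
Distinct exponentials are linearly independent, so the component is nonzero.
Its unconditional second moment does not depend on $t$. Hence the variance of
$\sum_tV_t(c)$ is at least a positive multiple of $n'$.
\end{proof}

The lemma gives the limit in (c). It also gives (a): the quantity $J_S$ is
continuous in $(\bm\beta,\theta)$, and a failure of uniformity would occur along
a convergent sequence of models. For the remaining claims we compute $J_S$ in a
Hilbert space.

For $x\in\ell^1(\mathbb Z)$ and $k\ge1$ define $[x]_k\in\ell^2(\mathbb
Z^{k-1})$ by
$$[x]_k(j_1,\dots,j_{k-1})=\sum_tx_tx_{t+j_1}\cdots x_{t+j_{k-1}}.$$
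This vector is unchanged by shifts of $x$, its norm is at most
$(\sum|x_t|)^k$, and
$$\ip{[x]_k}{[x']_k}=\sum_l\Big(\sum_tx_{t+l}x_t'\Big)^k.$$
Let $\mathcal H_k$ be the closed linear span of all $[x]_k$, and let $\mathcal
H=\bigoplus_{k\ge1}\mathcal H_k$. Put
$$U(x)=\sum_{k\ge1}(i^k)^\sharp\frac{[x]_k}{\sqrt{k!}},\qquad
U_c=\sum_sc_sU(Ls).$$
Here $(i^k)^\sharp=\pm1$. The map $U$ is continuous on $\ell^1$. Expanding
$[Ls]_k$ in monomials $s^{\bm j}$ of total degree $|\bm j|=k$, we get
\begin{equation}\label{coef}
U(Ls)=\sum_{\bm j\ne0}U_{\bm j}s^{\bm j},\qquad
\|U_{\bm j}\|\le C^{|\bm j|}/\sqrt{|\bm j|!}.
\end{equation}

Let $X_j$ be i.i.d.\ standard normal. From
$(e^{iu})^\sharp(e^{iu'})^\sharp=\cos(u-u')+\sin(u+u')$ it follows that the
variables $R_t(x)=(\exp\{|x|^2/2+i\sum_jx_jX_{t+j}\}-1)^\sharp$ satisfy
\begin{equation}\label{ker}
\sum_l\E R_0(x)R_l(x')=\sum_l\big(e^{\sum_tx_{t+l}x'_t}-1\big)
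=\ip{U(x)}{U(x')}.
\end{equation}
So for $Q=\delta_0$ the matrix $\bm\Sigma$ is the Gram matrix of the vectors
$U_c$, and
\begin{equation}\label{JS}
J_S=\sup\{c[D]^2/\|U_c\|^2:\ c\ne0\text{ is a contrast supported in }S\}.
\end{equation}

Let $f_k=[\bm1_0]_k$, where $\bm1_0$ is the indicator of $\{0\}$, and let
$g_k=[a]_k$. Since $\sum_ta_t(Ls)_{t+l}=\theta s_l$, with $s_l=0$ outside
$1,\dots,N$, we have
\begin{equation}\label{fg}
\ip{[x]_k}{f_k}=\sum_tx_t^k,\qquad\ip{[Ls]_k}{g_k}=\theta^k\sum_js_j^k.
\end{equation}
In particular $g_k\ne0$. Also $\|f_k\|=1$, $\ip{f_k}{g_k}=A_k$ and
$\|g_k\|^2=C_k$. Thus the vector $f_k^\circ=f_k-(A_k/C_k)g_k$ is orthogonal to
$g_k$, and $\|f_k^\circ\|^2=\kappa_k$.

\begin{Lem}\label{Lk}
We have $\kappa_1=0$. If $\bm\beta\ne0$, then $\inf_{k\ge3}\kappa_k>0$, and
$J<\infty$ if and only if $dH(\theta x)=h(x)d\Phi(x)$ with $h\in L^2(\Phi)$.
\end{Lem}

\begin{proof}
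Clearly $C_1=A_1^2$. Let $p'\ge1$ be the last index with $a_{p'}\ne0$. If
$\kappa_k=0$ for some $k\ge3$, then $f_k=\lambda g_k$. This means that
$\sum_tx_t^k=\lambda\sum_l(\sum_ta_tx_{t+l})^k$ identically in $x$. The
coefficient of $x_0^{k-1}x_{p'}$ gives $\lambda ka_{p'}=0$, a contradiction.
Further, $\max_ja_j^2<r_0$ and $|r_l|<r_0$ for $l\ne0$, so $\kappa_k\to1$.

It follows that $J<\infty$ exactly when all $h_k$ exist and $\sum h_k^2<\infty$.
By Parseval's identity this holds if $h\in L^2(\Phi)$ exists. Conversely, put
$h=\sum_{k\ge0}h_k\mathrm{He}_k/\sqrt{k!}$. The measures $h\,d\Phi$ and
$dH(\theta x)$ have the same moments. By the Cauchy--Schwarz inequality those of
order $2k$ are at most $(Ck)^k$. So both Fourier transforms are entire, and they
coincide.
\end{proof}

The next lemma makes smoothness and moment assumptions on $H$ unnecessary. It
uses differencing, as in the classical proof of the Darmois--Skitovich theorem.

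\begin{Lem}\label{Lreg}
Let $\bm\beta\ne0$, $\delta>0$, and let $\Psi$ be an entire function, real on
$\mathbb R^N$, with $\Psi(0)=0$. Suppose that $c[D-\Psi]=0$ for all contrasts
supported in the cube $\max_j|s_j|<\delta$. Then $\int e^{t|x|}dH<\infty$ for all
$t$, and near zero
\begin{equation}\label{fe}
D(s)-\Psi(s)=\sum_jf(s_j)+\text{a quadratic form in }s,
\end{equation}
where $f$ is entire.
\end{Lem}

\begin{proof}
Put $f(u)=(D-\Psi)(u,0,\dots,0)$; this function is continuous and $f(0)=0$. By
linear duality, $D-\Psi$ has the form \eqref{null} on each finite subset of
$\mathcal S$ in the cube. Enlarge the subset by the points $(s_j,0,\dots,0)$,
$s_j\neq0$. Then the function in \eqref{null} must agree with our $f$ at all
the $s_j$. As the subset grows, the admissible vectors $(t_l)$ form a decreasing
family of nonempty affine subspaces of $\mathbb R^{N-1}$, which have a common
point. By continuity, \eqref{fe} holds on the whole cube.

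Every sequence $x$ supported in $\{p+1,\dots,2p+1\}$ equals $Ls$ for the vector
$s\in\mathbb R^N$ with $s_l=\theta^{-1}\sum_ta_tx_{t+l}$. Take $x_{p+1}=\theta
u$, $x_{p+1+p'}=\theta u'$ and all other $x_t=0$. Then
$D(s)=\eta^\sharp(\theta u)+\eta^\sharp(\theta u')$. The only coordinate of $s$
that depends on both variables is $s_{p+1}=u+a_{p'}u'$. Subtract from \eqref{fe}
its versions with $u=0$ and with $u'=0$. Near zero we obtain
$$f(u+a_{p'}u')-f(u)-f(a_{p'}u')=\Psi_1(u,u')$$
with $\Psi_1$ entire. Integration in $u'$ against a smooth density with small
support shows that $f$ is smooth near zero. Differentiation in $u'$ at zero then
gives $a_{p'}(f'(u)-f'(0))=\partial_{u'}\Psi_1(u,0)$. So $f$ agrees near zero
with an entire function.

By \eqref{fe} with $u'=0$, the same is true of $\eta^\sharp$. It is then true of
the even and odd parts of $\eta^\sharp$, which are $\operatorname{Re}\eta$ and
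$\operatorname{Im}\eta$, and hence of the characteristic function of $H$.
Therefore $H$ has all moments, and the power series of $\int\cosh(tx)dH(x)$
converges for all $t$.
\end{proof}

\begin{Lem}\label{LJ}
Let $\bm\beta\ne0$ and $\delta>0$. The supremum $J(\delta)$ of
$c[D]^2/\|U_c\|^2$ over nonzero contrasts supported in the cube
$\max_j|s_j|<\delta$ equals $J$.
\end{Lem}

\begin{proof}
Suppose $J<\infty$. By Lemma \ref{Lk},
$\eta(u)=\sum_{k\ge1}h_k(iu)^k/\sqrt{k!}$, so
$D(s)=\ip{U(Ls)}{\sum_{k\ge1}h_kf_k}$. By \eqref{fg}, the inner products of
$U(Ls)$ with $f_1$, $f_2$ and each $g_k$ have the form \eqref{null}. Hence $U_c$
is orthogonal to all these vectors, and
$c[D]=\ip{U_c}{\sum_{k\ge3}h_kf_k^\circ}$. This gives $J(\delta)\le J$.

Suppose now $J(\delta)<\infty$. By the Riesz theorem there is $Y=\sum
Y_k\in\mathcal H$ with $\|Y\|^2=J(\delta)$ and $c[D]=\ip{U_c}Y$ for all
contrasts in the cube. The function $\Psi(s)=\ip{U(Ls)}Y$ is entire by
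\eqref{coef}, so Lemma \ref{Lreg} applies. Compare the terms of degree $k\ge3$ in
\eqref{fe}. By \eqref{fg}, for some constants $\lambda_k$,
$$\ip{[Ls]_k}{h_kf_k-Y_k-\lambda_kg_k}=0,\qquad s\in\mathbb R^N.$$
The sequences $Ls$ include shifts of $\bm1_0$ and of $a$. So $[Ls]_k$ may be
replaced here by $f_k$, by $g_k$, and hence by $f_k^\circ$. This gives
$\kappa_kh_k=\ip{f_k^\circ}{Y_k}$, whence $\kappa_kh_k^2\le\|Y_k\|^2$. Summing
over $k$, we get $J\le J(\delta)$.
\end{proof}

Part (b) follows from \eqref{JS} and Lemma \ref{LJ}. For the last claim of (c),
choose $\delta$ such that $\tilde Q\ne0$ on $(-\delta,\delta)$. If $J>0$, Lemma
\ref{LJ} gives a contrast in this cube with $c[D]\ne0$. Its support lies in
$(S_m)_Q$ for large $m$, and then $\bm D\ne0$. \qed

\subsection{Proofs of Theorem \ref{T3} and Corollary \ref{C1}}

In (a) and (b) we may assume that $J<\infty$ and that $\theta=1$ under the
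alternative. Say that densities $\varphi_n$ have \emph{score} $b\in L^2(\Phi)$ if
$n^{1/2}(\sqrt{\varphi_n}-\sqrt\varphi)\to b\sqrt\varphi/2$ in $L^2(\mathbb R)$.
We need two cases. Normal densities with scale $1+tn^{-1/2}$ have score
$t(x^2-1)$. The densities $(1+\rho_n(h-1))\varphi$ of the alternative have score
$\rho(h-1)$, by dominated convergence and the bound $|\sqrt{1+u}-1|\le|u|$.

The sample is in one-to-one correspondence with the initial values
$y_{1-p},\dots,y_0$ together with
\begin{equation}\label{X}
X_t=\sum_ja_jy_{t-j}=\e_t+\sum_ja_jw_{t-j},\quad t=1,\dots,n.
\end{equation}
Set $w_t=0$ for $t\le0$. This changes the law by $O(n^{-1/2})$ in total
variation and makes the initial values independent of $X=(X_1,\dots,X_n)$. In
both cases their law tends in total variation to the stationary Gaussian law
with $\theta=1$. Indeed, they are a nonsingular linear image of
$(\e_{1-p},\dots,\e_0)$, whose density converges in $L^1$, plus an independent
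vector that converges weakly. Averaging $T_n$ over this limiting law changes its
mean by $o(1)$. So we may regard $T_n$ as a function of $X$.

Let $\Lambda=\gamma\Pi$ have finite support. Put $m_k=\int\xi^kd\Lambda$,
$b_k=\int b\,\mathrm{He}_k\,d\Phi/\sqrt{k!}$ and
$$\omega(b,\Lambda)=\sum_{k\ge1}\big(b_kf_k+m_kg_k/\sqrt{k!}\big)\in\mathcal H.$$
Let $\mathcal X$ denote an isonormal process on $\mathcal H$, that is, a
centered Gaussian process with $\E\mathcal X(\omega)\mathcal
X(\omega')=\ip\omega{\omega'}$.

\begin{Lem}\label{Llan}
Every subsequence has a further subsequence and a random variable $T\in[0,1]$,
defined jointly with $\mathcal X$, with the following property. For all
innovation densities with a score $b$ and all finitely supported $\Lambda$,
$$\E T_n\to\mathcal W(\omega(b,\Lambda)),\qquad
\mathcal W(\omega):=\E\big[Te^{\mathcal X(\omega)-\|\omega\|^2/2}\big].$$
\end{Lem}

\begin{proof}
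First let $\varphi_n=(1+n^{-1/2}b)\varphi$ with $b$ bounded and centered, and put
$\omega=\omega(b,\Lambda)$. Let $P_n$ be the law of $X$, let $P_n^0$ be the
standard normal law on $\mathbb R^n$, and let $\mathcal L_n=dP_n/dP^0_n$.

\emph{Step 1.} For a finitely supported rational sequence $x$ put $\mathcal
X_n(x)=n^{-1/2}\sum_tR_t(x)$. Here $R_t$ is as in \eqref{ker}, computed from
\eqref{X} for all $t$ for which it is defined. Except for boundedly many $t$,
the exponential in $R_t(x)$ has $P_n$-mean
$$\prod_j\Big(1+n^{-1/2}\sum_{k\ge1}b_k\frac{(ix_j)^k}{\sqrt{k!}}\Big)
\prod_l\Big(1+n^{-1/2}\int\big(e^{i\xi\sum_ja_jx_{j+l}}-1\big)d\Lambda\Big).$$
Hence $\E\mathcal X_n(x)\to\ip{U(x)}\omega$. The summands are bounded and
finitely dependent, and their covariances tend to those under $P_n^0$. By
\eqref{ker}, jointly in $x$,
\begin{equation}\label{shift}
\mathcal X_n(x)\Rightarrow\mathcal X(U(x))+\ip{U(x)}\omega\quad\text{under }P_n.
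\end{equation}
These vectors $U(x)$ span a dense subspace of $\mathcal H$. Indeed, a vector
orthogonal to them is by continuity orthogonal to $U(tx)$ for all $t\in\mathbb
R$, $x\in\ell^1$, and hence to all $[x]_k$.

\emph{Step 2.} We show that $\E_0\mathcal L_n^2\to e^{\|\omega\|^2}$, where
$\E_0$ refers to standard normal $X_j$. Let $\mathcal L_{m,t}$ be the likelihood
ratio of $X_1,\dots,X_m$ when $n^{-1/2}$ is replaced by a small $t\ge0$. Then
$w_j$ has the law $q_t=(1-t\gamma)\delta_0+t\Lambda$, and
$$M_m(t):=\E_0\mathcal L_{m,t}^2=\sum_{w,w'}\prod_{j=1}^m
q_t(w_j)q_t(w_j')\,K_t\Big(\sum_la_lw_{j-l},\sum_la_lw'_{j-l}\Big),$$
$$K_t(u,u')=\int(1+tb(x-u))(1+tb(x-u'))
\frac{\varphi(x-u)\varphi(x-u')}{\varphi(x)}\,dx.$$
Take the last $p$ pairs $(w_j,w_j')$ as a state. Then $M_m(t)$ is the sum of the
entries in the row of the zero state of $\bm A(t)^m$, where the finite transfer
matrix $\bm A(t)$ is polynomial in $t$. At $t=0$ only the pair $(0,0)$ can be
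appended, and $K_0(0,0)=1$. So $\bm A(0)$ has the simple eigenvalue 1, and its
other eigenvalues are zero. By analytic perturbation of a simple eigenvalue
\cite[Ch.~II]{Kato}, uniformly on a complex disc about zero,
$$M_m(t)=B(t)\lambda(t)^m+O(2^{-m}),$$
where $B,\lambda$ are analytic and $B(0)=\lambda(0)=1$. On a smaller disc
$m^{-1}\log M_m\to\log\lambda$ uniformly, so the Taylor coefficients converge.

Since $\mathcal L_{m,t}$ is a polynomial in $t$ with mean one and $\mathcal
L_{m,0}=1$, we have $M_m(t)=1+t^2\E_0\dot{\mathcal L}_m^2+O(t^3)$, where
$\dot{\mathcal L}_m$ is the derivative at $t=0$. Apart from a change in the last
$p$ summands,
$$\dot{\mathcal L}_m=\sum_{j=1}^m\Big(b(X_j)+
\int\big(e^{\xi\sum_la_lX_{j+l}-\xi^2r_0/2}-1\big)d\Lambda\Big).$$
Therefore $m^{-1}\E_0\dot{\mathcal L}_m^2$ tends to
\begin{multline*}
\int b^2d\Phi+2\sum_l\iint b(x+\xi a_l)\,d\Phi(x)d\Lambda(\xi)
+\sum_l\iint(e^{\xi\xi'r_l}-1)\,d\Lambda(\xi)d\Lambda(\xi')\\
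=\sum_{k\ge1}\Big(b_k^2+\frac{2b_km_kA_k}{\sqrt{k!}}+\frac{m_k^2C_k}{k!}\Big)
=\|\omega\|^2.
\end{multline*}
Thus $\log\lambda(t)=\|\omega\|^2t^2+O(t^3)$, and $M_n(n^{-1/2})\to
e^{\|\omega\|^2}$.

\emph{Step 3.} Choose a subsequence along which $(T_n,\{\mathcal X_n(x)\})$
converges in law under $P_n^0$, to $(T,\{\mathcal X(U(x))\})$, say. This choice
does not involve $b$ or $\Lambda$. Let $\mathcal L$ be a limit of $\mathcal
L_n$, jointly with these variables, along any further subsequence. By Step 2 the
$\mathcal L_n$ are uniformly integrable, and $\E\mathcal L^2\le
e^{\|\omega\|^2}$. So \eqref{shift} implies
$$\E(\mathcal L\mid\mathcal X)=e^{\mathcal X(\omega)-\|\omega\|^2/2}.$$
The right side already has second moment $e^{\|\omega\|^2}$. Hence $\mathcal
L=\E(\mathcal L\mid\mathcal X)$, and $\E_0T_n\mathcal L_n\to\mathcal W(\omega)$.

Finally, approximate a general score $b$ by a bounded centered $b'$. By the
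Hellinger bound, the total variation distance between the two laws of
$(\e_1,\dots,\e_n)$ is at most $C\|b-b'\|_{L^2(\Phi)}+o(1)$. The same then holds
for the laws of $X$. Since $\mathcal W$ is continuous, the lemma follows.
\end{proof}

The function $\mathcal W$ is the power of a test in a Gaussian shift model. By
the Neyman--Pearson lemma,
\begin{equation}\label{NP}
\mathcal W(\omega_0)\le\alpha\quad\Longrightarrow\quad
\mathcal W(\omega_1)\le\Phi(\|\omega_1-\omega_0\|-z_\alpha).
\end{equation}
Every point of the convex cone $\mathcal C=\{tf_2+\omega(0,\Lambda):t\in\mathbb
R,\ \Lambda\text{ finitely supported}\}$ arises from a sequence of models
obeying $\bm H_\Phi$. The alternative gives the points
$\omega_H+\omega(0,\Lambda)$, where $\omega_H=\rho\sum_{k\ge1}h_kf_k$.

The closure of the linear space $\mathcal C-\mathcal C$ contains $f_2$. It
contains every $g_k$, as one sees by differentiating $\omega(0,\delta_\xi)$ at
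$\xi=0$. It contains $f_1$ because $\kappa_1=0$. Hence it contains
$$\omega_*=\omega_H-\rho\sum_{k\ge3}h_kf_k^\circ,\qquad\text{and}\qquad
\|\omega_H-\omega_*\|=\rho\sqrt J.$$

\emph{Proof of} (a). Given $\epsilon>0$, choose $\omega_0\in\mathcal C$ and a
finitely supported $\Lambda=\gamma\Pi$ with
$\|\omega_0-\omega(0,\Lambda)-\omega_*\|<\epsilon$. Apply Lemma \ref{Llan} to a
subsequence realizing $\limsup W_n(\rho,\gamma,\Pi)$. Since $\mathcal
W(\omega_0)\le\alpha$, relation \eqref{NP} bounds this upper limit by
$\Phi(\rho\sqrt J+\epsilon-z_\alpha)$.

\emph{Proof of} (b). Let first $\gamma=0$, and apply Lemma \ref{Llan} to a
subsequence realizing the upper limit. Now $\mathcal W=\alpha$ on $\mathcal C$.
For $\omega_0,\omega_1\in\mathcal C$ the entire function $t\mapsto\mathcal
W(\omega_0+t\omega_1)$ equals $\alpha$ for $t\ge0$, and so also for $t=-1$. By
continuity $\mathcal W(\omega_*)=\alpha$, and \eqref{NP} gives $\mathcal
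W(\omega_H)\le W^*(\rho)$.

For arbitrary $\gamma,\Pi$, consider the randomized test that adds to the data
an independent sequence of outliers with these parameters and then applies the
original $T_n$. The sum of two independent outlier sequences is again an outlier
sequence, whose intensity is at most the sum of the two intensities. So the new
test is asymptotically exact. Its power without outliers is
$W_n(\rho,\gamma,\Pi)$, and the case already proved applies.

\emph{Proof of} (c). If $\gamma_n\to0$, then $-2\log|\hat\psi_n(s)|$ is a
consistent estimator of $|Ls|^2$. Vectors $s$ with $s_1=1$ and at most one
further nonzero coordinate, also equal to 1, thus give consistent estimators of
the Gaussian autocovariances at lags $0,\dots,p$. The Yule--Walker equations
turn these into consistent estimators of $\bm\beta,\theta$. (When there is no
admissible solution, use any fixed admissible value.) Substituting them into $\bm
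D$ gives a consistent $\hat{\bm D}$.

For $S=S_m$, draw an independent standard normal $Z$ and reject when
$$\hat{\bm D}^T\hat{\bm\Sigma}_n^{-1}\bm Z_n+Z/m>
z_\alpha\big(\hat{\bm D}^T\hat{\bm\Sigma}_n^{-1}\hat{\bm D}+m^{-2}\big)^{1/2}.$$
The term $Z/m$ only prevents degeneracy at $\bm D=0$. By Lemma \ref{Lclt}, the
probability of rejection tends uniformly to
\begin{equation}\label{pm}
\Phi\big(\rho J_{S_m}(J_{S_m}+m^{-2})^{-1/2}-z_\alpha\big).
\end{equation}
Take increasing compact sets $\mathcal K_m$ of values of
$(\bm\beta,\theta,\rho)$ such that every compact set lies in one of them. Choose
$n_1<n_2<\dots$ so that for $n\ge n_m$ the error of this approximation is at most
$1/m$ on $\mathcal K_m$, for all $\nu$, $\Pi$ and $\gamma_n\le\bar\gamma_n$. Use
the test with index $m_n=\max\{m:n_m\le n\}$. Expression \eqref{pm} equals
$\alpha$ at $\rho=0$. For $\rho>0$ it tends to $W^*(\rho)$ by Theorem
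\ref{T2}(b). \qed

\begin{proof}[Proof of Corollary \ref{C1}]
Reject when the statistic exceeds $x^2$, where $x>0$. This test is
asymptotically exact with $\alpha=1-F_d(x^2,0)$, and its limiting power is at
least $\Phi(\lambda-x)$. By Theorem \ref{T3}(b),
$\lambda\le\rho\sqrt J+x-z_\alpha$. As $x\to\infty$ we have
$\log\alpha=-x^2/2+O(\log x)$, so $x-z_\alpha\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{T4}}

Define on contrasts the Euclidean norm
$$\|c\|_*^2=\sum_{\bm j\ne0}c[s^{\bm j}]^2/\sqrt{|\bm j|!}.$$
It is finite, and it is positive for $c\ne0$ by polynomial interpolation. Let
$\bm G_m$ be the Gram matrix in this norm of the basis for $S_m$. If $\hat
S_m\ne S_m$, accept. Otherwise reject when
$$\Omega_{n,m}:=\bm Z_n^T\bm G_m^{-1}\bm Z_n>q_m(\hat{\bm\Sigma}_n),$$
where $q_m(\bm\Sigma)$ is the $(1-\alpha)$-quantile of $\bm Z^T\bm G_m^{-1}\bm
Z$ for $\bm Z\sim\bm N(0,\bm\Sigma)$. This quantile is continuous in
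$\bm\Sigma>0$. By Lemma \ref{Lclt}, for fixed $m$ the level tends to $\alpha$
uniformly.

At the true $\bm\Sigma$, the components of $\bm Z$ can be realized as $\mathcal
X(U_c)$. By the Cauchy--Schwarz inequality,
$$\bm Z^T\bm G_m^{-1}\bm Z=\sup_c\frac{\mathcal X(U_c)^2}{\|c\|_*^2}
\le\sum_{\bm j\ne0}\sqrt{|\bm j|!}\;\mathcal X(U_{\bm j})^2,$$
where the supremum is over contrasts supported in $S_m$. The right side does not
depend on $m$ and has a finite mean by \eqref{coef}. Hence
$q:=\sup_mq_m(\bm\Sigma)<\infty$, and $\|U_c\|\le C\|c\|_*$ for all contrasts.

Let $\mathcal E_{n,m}$ be the event that $\hat S_m=S_m$, relation \eqref{lin}
holds for the basis contrasts, $\hat{\bm\Sigma}_n>0$, and
$q_m(\hat{\bm\Sigma}_n)\le q_m(\bm\Sigma)+1$. The corresponding parts of the
proof of Lemma \ref{Lclt} involve $H$ only through \eqref{L1}. So
$\Prob(\mathcal E_{n,m})\to1$ uniformly, and also uniformly over all $H$ with
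$\ell(H)\le m$. The diagonal choice used above gives $m_n\to\infty$, not
depending on $H$, such that the level tends to $\alpha$ uniformly and
$\Prob(\mathcal E_{n,m_n})\to1$ uniformly for every $H$ satisfying Condition
(L).

Now let $H$ lack an exponential moment. Then
$\sup_c|c[D]|/\|c\|_*=\infty$. Otherwise the Riesz theorem would give
$c[D]=c[\Psi]$ for all contrasts, with
$$\Psi(s)=\sum_{\bm j\ne0}t_{\bm j}(|\bm j|!)^{-1/4}s^{\bm j},\qquad
\sum t_{\bm j}^2<\infty.$$
This function is entire, which contradicts Lemma \ref{Lreg}.

Fix a contrast $c$ with $\|c\|_*=1$. For large $n$, on $\mathcal E_{n,m_n}$ the
critical value is at most $q+1$, while $\Omega_{n,m_n}$ is at least the square
of the right side of \eqref{lin} for this $c$. For any sequences of $\nu$, $\Pi$
and $\gamma_n\le\bar\gamma_n$, that right side converges in law to $\bm N(\rho
c[D],\|U_c\|^2)$. The variance is at most $C^2$, and $|c[D]|$ can be made
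arbitrarily large. Hence the power tends to one. \qed

\end{document}
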